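\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\cQ{{\cal Q}}
\def\cI{{\cal I}}
\def\Opt{\mathrm{Opt}}
\def\Var{\mathrm{Var}}
\def\Prob{\mathrm{Prob}}
\def\qed{\ \hfill$\square$\par\smallskip}

\title{Optimal Constant Depth Decision Rules for a reservoir:\\
exact costs and geometric convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask what the best {\em Constant Depth Decision Rule} (CDDR) of depth $\mu$
is, and what it costs, in the hydro-thermal problem on which Guigues, Juditsky and Nemirovski
tested these rules. For a stationary $N$-stage problem with independent inflows, the cost of
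the best rule is at most $V_\mu+(N-\mu)(V_\mu-V_{\mu-1})$, where $V_n$ is the optimal
$n$-stage cost starting from an empty reservoir. It is at least the same expression computed
from the perfect information costs. When all non-hydro energy has one price, the two bounds
coincide, for every depth, horizon, capacity and inflow distribution. The optimal rule is then
explicit, and it is minimax optimal among all policies when only the distributions of $\mu$
consecutive inflows are known.
\par
For general time-varying costs, the loss per stage decreases geometrically in $\mu$, at a rate
which does not depend on the costs or on the horizon. For capacity $C$ and inflow variance
$\sigma^2$ the exponent is $(1+o(1))\pi^2\sigma^2/(2C^2)$ as $C\to\infty$, and this is sharp
for every inflow distribution. We also treat moving average and autoregressive inflows.
\end{abstract}

\section{Introduction}
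Decision rules make a multistage problem tractable by confining the policy to a
finite-dimensional family, most often that of affine functions \cite{BGGN}. Guigues, Juditsky
and Nemirovski \cite{GJN} proposed a hierarchy of such families. In a Constant Depth Decision
Rule of depth $\mu$, each decision is a sum of arbitrary functions of $\mu$ consecutive
disturbances. With $N$ stages and $d$ outcomes per stage, the best rule solves a linear program
of size proportional to $N^2d^\mu$. In their experiments on hydro-thermal planning, its cost
approaches that of Stochastic Dual Dynamic Programming (SDDP) as $\mu$ grows. They give no a
priori bound on the loss and no description of the rule which the linear program selects.
To our knowledge, neither has appeared since.

The closest exact results concern the first level of the hierarchy. Affine rules minimize the
worst-case cost of certain scalar systems \cite{BIP,ISS}, and they are optimal in some
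distributionally robust problems with stagewise ambiguity \cite{MP}. Worst-case distributions
with prescribed marginals are known for longest paths \cite{MN}, and overlapping marginals have
been treated in static portfolio problems \cite{DLN}. Geometric bounds are known for the
{\em lookahead} of rolling horizon policies, where the rate comes from discounting \cite{SSK}
or from a linear-quadratic structure \cite{SNA}. Neither is present here. Finally, recent
guarantees for SDDP \cite{Lec} and for gradient methods on the scenario tree \cite{ZJ,CCG} bound
the work of algorithms. They do not evaluate a class of decision rules.

We carry out this evaluation for the hydro-thermal model of \cite{GJN}. Our results are as
follows.
\begin{itemize}
\item The pointwise maximum of the optimal storage plans for all short subproblems is a CDDR.
Its cost is bounded by an inclusion--exclusion sum of their optimal values
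(Proposition~\ref{p:upper}). For periodic data, the same sum of perfect information values is a
lower bound for every CDDR (Proposition~\ref{p:lower}).
\item With a single energy price the bounds meet. An optimal rule keeps the amount of water
which the reservoir would hold had it been empty $\mu-1$ stages ago. Together with
$\mu$-periodic inflows, it forms a saddle point of the distributionally robust problem with
known laws of $\mu$ consecutive inflows (Proposition~\ref{p:exact}). Thus every level of the
hierarchy solves a natural multistage problem exactly.
\item The loss per stage is geometrically small in the depth, at a rate given by one value of
the characteristic function of the inflow (Proposition~\ref{p:rate}). For independent inflows,
the exponent is asymptotically sharp (Proposition~\ref{p:sharp}).
\end{itemize}
We use three classical ideas: the lattice exchange argument of Topkis \cite{Top}, the device of
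starting a queue empty in the past, due to Loynes \cite{Loy}, and the inequality of Haagerup and
de la Harpe \cite{HH} for nilpotent operators. For unlimited capacity, our exact formula reduces
to an identity of Kac and Spitzer \cite{Kac,Spi}.

Section~\ref{s:value} deals with the optimal rule and its cost, and Section~\ref{s:gap} with the
optimality gap. In Section~\ref{s:appl} we specialize to stationary data, prove sharpness, and
discuss what is left open.

\section{Fixed memory control of a reservoir: the optimal rule}\label{s:value}
\subsection{The problem}
The reservoirs in \cite[Section 4]{GJN} are not connected, so both the problem and its CDDR
restriction split into one problem per region. We therefore consider one region. At stage
$t=1,\dots,N$, having seen the disturbances $\xi^t=(\xi_1,\dots,\xi_t)$, we choose the reservoir
level $v_t$, hydro generation $h_t$, thermal generation $w_t$ and unserved demand $r_t$. The goal
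is to minimize $\bE\sum_t(c_tw_t+p_tr_t)$ subject to $v_0=0$ and, on every trajectory,
\begin{equation}\label{model}
\begin{array}{c}
h_t\le v_{t-1}-v_t+a_t,\qquad h_t+w_t+r_t\ge b_t,\\[2pt]
0\le v_t\le C_t,\qquad 0\le h_t\le\bar h_t,\qquad 0\le w_t\le\bar w_t,\qquad r_t\ge0.
\end{array}
\end{equation}
Only the inflow $a_t$ and the net demand $b_t$ are random. Levels are measured from their lower
bounds. In the notation of \cite{GJN},
$a_t=G_t\cI_t+\underline v_{t-1}-\underline v_t$ and $b_t=\delta_t-(1-G_t)\cI_t$, where
$\underline v_0$ stands for the initial level.

We write $\xi_{s:t}=(\xi_s,\dots,\xi_t)$, dropping nonpositive indices, and
$x^\pm=\max(\pm x,0)$. The symbols $\vee$ and $\wedge$ denote entrywise maximum and minimum.
Throughout, $1\le q\le\mu\le N$ are integers and the following holds.
\begin{enumerate}
\item[{\bf A.1.}] The $\xi_t$ are independent, and $\xi_t$ has finite support $D_t$. Their joint
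law is $P$.
\item[{\bf A.2.}] Both $a_t$ and $b_t$ are functions of $\xi_{t-q+1:t}$, and $a_t\ge0$.
\item[{\bf A.3.}] $0\le c_t\le p_t\le p$, and $0\le C_t\le C$ with $C>0$.
\end{enumerate}
Independent inflows correspond to $q=1$. The condition $a_t\ge0$ gives relatively complete
recourse.

\begin{definition}[\cite{GJN}]
A CDDR of depth $\mu$ is a policy in which every decision of stage $t$ has the form
$\sum_{s=1}^tu^t_s(\xi_{s-\mu+1:s})$, with arbitrary functions $u_s^t$.
\end{definition}
Let $\Opt_\mu$ be the least expected cost of a feasible CDDR of depth $\mu$, and $\Opt$ that of
an arbitrary feasible policy. Then $\Opt_\mu$ is nonincreasing in $\mu$ and $\Opt_N=\Opt$.

\paragraph{Preliminaries: plans and their values.}
Given the levels, the {\em release} is $z_t=v_{t-1}+a_t-v_t$. The cheapest feasible choice of
$(h_t,w_t,r_t)$ can be taken to be a function of $(z_t,b_t)$. It costs $F_t(z_t)$, where
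$F_t(z)=+\infty$ for $z<0$ and otherwise
\[
F_t(z)=\phi_t\big(b_t-z\wedge\bar h_t\big),\qquad
\phi_t(x)=c_tx^++(p_t-c_t)(x-\bar w_t)^+ .
\]
The function $F_t$ is convex, nonincreasing, and $p$-Lipschitz on $[0,\infty)$. Since the slopes
of $\phi_t$ are $0\le c_t\le p_t$, we also have
\begin{equation}\label{saving}
\mbox{for $0\le z\le z'$, the saving $F_t(z)-F_t(z')$ is nondecreasing in $b_t$, $c_t$ and $p_t$.}
\end{equation}

For $0\le i\le j\le N$, a {\em plan on $(i,j]$} is a sequence of levels
$y_t=y_t(\xi^t)\in[0,C_t]$ which vanishes for $t\le i$ and for $t\ge j$, and whose cost
\[
J_{i,j}(y)=\sum_{t=i+1}^jF_t(y_{t-1}+a_t-y_t)
\]
is finite on every trajectory. By {\bf A.2}, $y=0$ is a plan. We use three values:
\begin{itemize}
\item $V(i,j)$ is the minimum of $\bE J_{i,j}(y)$ over all plans;
\item $\widehat V(i,j)$ is the minimum of $J_{i,j}$ in the deterministic problem obtained by
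fixing the trajectory $\xi^N$;
\item $\underline V(i,j)=\bE\widehat V(i,j)\le V(i,j)$ is the perfect information value.
\end{itemize}
Emptying the reservoir at the last stage never increases the cost, so $\Opt=V(0,N)$. For any of
the three values and any integer $m\ge1$, put
\begin{equation}\label{U}
U_m[V]=\sum_{j=1}^N\Big[V\big((j-m)^+,j\big)-V\big((j-m)^+,j-1\big)\Big].
\end{equation}
If $V(i,j)=V_{j-i}$ depends only on the length of the interval and $m\le N$, then
$U_m[V]=V_m+(N-m)(V_m-V_{m-1})$.

\subsection{Processing the problem}
A convex function $F:\bR\to\bR\cup\{+\infty\}$ satisfies
\begin{equation}\label{exch}
F(x\vee x'-y\vee y')+F(x\wedge x'-y\wedge y')\le F(x-y)+F(x'-y'),
\end{equation}
because the two arguments on the left lie between those on the right and have the same sum.
Let $i\le i'\le j\le j'$, and let $y$ and $y'$ be plans on $(i,j]$ and $(i',j']$. Then $y\vee y'$
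is a plan on $(i,j']$, $y\wedge y'$ is a plan on $(i',j]$, and on every trajectory
\begin{equation}\label{monge}
J_{i,j'}(y\vee y')+J_{i',j}(y\wedge y')\le J_{i,j}(y)+J_{i',j'}(y').
\end{equation}
Indeed, the stages in $(i,i']$ and in $(j,j']$ contribute equally to both sides, and
(\ref{exch}) applies to each stage in $(i',j]$.

\begin{proposition}\label{p:upper}
Assume {\bf A.1--3} and let $m=\mu-q+1$. There are optimal plans $y^j$ on $((j-m)^+,j]$,
$j=1,\dots,N$, such that $y^1\vee\dots\vee y^N$ is the sequence of levels of a feasible CDDR of
depth $\mu$ with expected cost at most $U_m[V]$. In particular, $\Opt_\mu\le U_m[V]$.
\end{proposition}
{\bf Proof.} The data of the stages after $i$ do not involve $\xi_{1:i-q+1}$. Average an optimal
plan on $(i,j]$ over these disturbances. By independence and convexity, the result is an optimal
plan in which $y_t$ depends only on $\xi_{i-q+2:t}$. Choose every $y^j$ in this way, and put
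$Y^0=0$, $Y^j=Y^{j-1}\vee y^j$.

Suppose $Y^{j-1}$ is a plan on $(0,j-1]$, and let $i=(j-m)^+$. By (\ref{monge}), $Y^j$ is a plan
on $(0,j]$ and $Y^{j-1}\wedge y^j$ is a plan on $(i,j-1]$. The latter has expected cost at least
$V(i,j-1)$. Hence
\[
\bE J_{0,j}(Y^j)\le\bE J_{0,j-1}(Y^{j-1})+V(i,j)-V(i,j-1).
\]
Summing over $j$ gives $\bE J_{0,N}(Y^N)\le U_m[V]$.

It remains to check the depth. The level $y^j_t$ vanishes unless $j\ge t+1$, and then it depends
only on $\xi_{t-m-q+3:t}=\xi_{t-\mu+2:t}$. So the same is true of $Y_t^N$. Consequently $z_t$ and
$b_t$, and with them all decisions of stage $t$, are functions of $\xi_{t-\mu+1:t}$. \qed

This rule looks only at the last $\mu$ disturbances, whereas a general CDDR depends on the whole
history. To bound its cost from below, let $\cQ_\mu$ be the set of laws on
$D_1\times\dots\times D_N$ under which every fragment $\xi_{t-\mu+1:t}$ has the same
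distribution as under $P$. The objective is linear in the decisions. Therefore
\begin{equation}\label{blind}
\mbox{a CDDR of depth $\mu$ has the same expected cost under all $Q\in\cQ_\mu$.}
\end{equation}
We can identify an extremal law in $\cQ_\mu$ under the following assumption.
\begin{enumerate}
\item[{\bf A.4.}] $q=1$. For all $t\le N-\mu$, stages $t$ and $t+\mu$ have the same law of the
disturbance, the same functions $a(\cdot)$, $b(\cdot)$ and the same bounds $\bar h$, $\bar w$.
Moreover, $c_{t+\mu}\le c_t$ and $p_{t+\mu}\le p_t$.
\end{enumerate}
For stationary data, discounted or not, {\bf A.4} holds for every $\mu$. For seasonal data it
holds when $\mu$ is a multiple of the period. The capacities $C_t$ are arbitrary. Let $Q^\circ$
be the law under which $\xi_1,\dots,\xi_\mu$ are drawn as under $P$ and then repeated:
$\xi_{t+\mu}=\xi_t$. Any $\mu$ consecutive terms are independent, so $Q^\circ\in\cQ_\mu$.

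\begin{proposition}\label{p:lower}
Under {\bf A.1--4},
\begin{equation}\label{extremal}
\max_{Q\in\cQ_\mu}\bE_Q\widehat V(0,N)=\bE_{Q^\circ}\widehat V(0,N)=U_\mu[\underline V],
\end{equation}
and
\begin{equation}\label{sandwich}
U_\mu[\underline V]\le\Opt_\mu\le U_\mu[V].
\end{equation}
\end{proposition}
{\bf Proof.} {\bf 1.} Proposition~\ref{p:upper}, applied to a deterministic problem, gives
$\widehat V(0,N)\le U_\mu[\widehat V]$ on every trajectory. Each term of $U_\mu[\widehat V]$
depends on at most $\mu$ consecutive disturbances. Hence
$\bE_QU_\mu[\widehat V]=U_\mu[\underline V]$ for all $Q\in\cQ_\mu$. To prove (\ref{extremal}), it
suffices to show that $\widehat V(0,N)\ge U_\mu[\widehat V]$ on $\mu$-periodic trajectories.
Fix such a trajectory.

{\bf 2.} Let $j>\mu$. Among the optimal deterministic plans on $(0,j]$, let $y$ minimize
$\sum_ty_t$, and let $z_t$ be its releases. Let $\tau$ be the last time before $j$ at which
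$y_\tau=0$. We claim that $\tau\ge j-\mu$.

Suppose $\tau<j-\mu$, and put $u_t=y_{t+\mu}-y_t$. Then $u_\tau\ge0$ and
$u_{j-\mu}=-y_{j-\mu}<0$. So $u_t<u_{t-1}$ for some $t\in(\tau,j-\mu]$. As $a_{t+\mu}=a_t$, this
says that
\[
z_{t+\mu}-z_t=u_{t-1}-u_t>0.
\]
The levels $y_t,\dots,y_{t+\mu-1}$ are positive. Lower all of them by a small
$\varepsilon\in(0,z_{t+\mu}-z_t]$. This adds $\varepsilon$ to $z_t$, subtracts it from
$z_{t+\mu}$, and changes no other release. By convexity and then by (\ref{saving}),
\[
F_t(z_t)-F_t(z_t+\varepsilon)\ge F_t(z_{t+\mu}-\varepsilon)-F_t(z_{t+\mu})
\ge F_{t+\mu}(z_{t+\mu}-\varepsilon)-F_{t+\mu}(z_{t+\mu}).
\]
The new plan is therefore optimal, which contradicts the choice of $y$.

{\bf 3.} Since $y_\tau=0$, we have $\widehat V(0,j)\ge\widehat V(0,\tau)+\widehat V(\tau,j)$.
Concatenating plans gives $\widehat V(0,j-1)\le\widehat V(0,\tau)+\widehat V(\tau,j-1)$. Thus
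\[
\widehat V(0,j)-\widehat V(0,j-1)\ge\widehat V(\tau,j)-\widehat V(\tau,j-1)
\ge\widehat V(j-\mu,j)-\widehat V(j-\mu,j-1).
\]
The second inequality is (\ref{monge}) for optimal plans on $(j-\mu,j-1]$ and $(\tau,j]$.
Summing over $j>\mu$ and adding $\widehat V(0,\mu)$ gives
$\widehat V(0,N)\ge U_\mu[\widehat V]$.

{\bf 4.} A feasible CDDR costs at least $\widehat V(0,N)$ on every trajectory. By (\ref{blind})
with $Q=Q^\circ$, its expected cost is at least $U_\mu[\underline V]$. The upper bound in
(\ref{sandwich}) is Proposition~\ref{p:upper}. \qed

\subsection{The case of a single price}
The bounds (\ref{sandwich}) coincide whenever perfect information has no value. This happens
under the next assumption.
\begin{enumerate}
\item[{\bf A.5.}] $p_t=c_t$ for all $t$, and $c_1\ge c_2\ge\dots\ge c_N$.
\end{enumerate}
The condition $p_t=c_t$ amounts to unlimited thermal capacity. Let
$\hat h_t=b_t^+\wedge\bar h_t$ be the largest useful release and $e_t=a_t-\hat h_t$ the surplus.
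The {\em greedy} levels, started from an empty reservoir at time $i$, are
\begin{equation}\label{greedy}
g^i_i=0,\qquad g^i_t=(g^i_{t-1}+e_t)^+\wedge C_t\quad(t>i).
\end{equation}

\begin{proposition}\label{p:exact}
Under {\bf A.1--5}, the levels $v_t=g_t^{(t-\mu+1)^+}$ for $t<N$, and $v_N=0$, define an optimal
CDDR of depth $\mu$, and
\begin{equation}\label{exact}
\Opt_\mu=U_\mu[V]
=\sum_{t=1}^Nc_t\,\bE\Big[\big(g_{t-1}^{(t-\mu)^+}+e_t\big)^-+(b_t-\bar h_t)^+\Big].
\end{equation}
Moreover,
\begin{equation}\label{minimax}
\Opt_\mu=\min_{\mbox{\scriptsize\rm feasible policies}}\ \max_{Q\in\cQ_\mu}\
\bE_Q\sum_{t=1}^N(c_tw_t+p_tr_t),
\end{equation}
and every optimal CDDR of depth $\mu$ forms a saddle point with $Q^\circ$. This remains true if
the policies in (\ref{minimax}) may anticipate the future.
\end{proposition}
{\bf Proof.} For $z\ge0$ we now have $F_t(z)=c_t(\hat h_t-z)^++c_t(b_t-\bar h_t)^+$. Call
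$(\hat h_t-z_t)^+$ the {\em shortage} at stage $t$. Fix $i<j$ and a trajectory, and write
$g=g^i$. These levels, with $g_j$ replaced by $0$, form a plan on $(i,j]$ with shortages
$s^*_t=(g_{t-1}+e_t)^-$.

Let $y$ be any deterministic plan on $(i,j]$. Its shortages are $s_t=(y_t-y_{t-1}-e_t)^+$, so
\[
s_t+(y_{t-1}-g_{t-1})^+\ge(y_t-g_{t-1}-e_t)^+\ge s^*_t+(y_t-g_t)^+ .
\]
The second inequality is an equality if $g_{t-1}+e_t\le C_t$, and its right-hand side vanishes
otherwise. Summing, $\sum_{t=i+1}^ks_t\ge\sum_{t=i+1}^ks^*_t$ for every $k\le j$. Since the
prices are nonnegative and nonincreasing, $\sum_tc_ts_t\ge\sum_tc_ts_t^*$. This is the familiar
pathwise optimality of the greedy plan. As that plan does not anticipate, $V=\underline V$, and
(\ref{exact}) follows from (\ref{sandwich}) and (\ref{U}).

The greedy plans can serve as the $y^j$ in Proposition~\ref{p:upper}. By (\ref{greedy}), $g_t^i$
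is nonincreasing in $i$. So for $t<N$ the largest $y_t^j$ is the one with $j=t+1$, which is the
stated rule.

Finally, by (\ref{blind}) an optimal CDDR costs $\Opt_\mu$ under every $Q\in\cQ_\mu$. By
(\ref{extremal}), no feasible policy, anticipating or not, costs less under $Q^\circ$. \qed

\section{Fixed memory control of a reservoir: the optimality gap}\label{s:gap}
\subsection{The problem}
We now drop {\bf A.4--5} and bound $\Opt_\mu-\Opt$. Prices, demands, capacities and inflow laws
may vary arbitrarily with time. We need the disturbances to be ordered from dry to wet.
\begin{enumerate}
\item[{\bf B.1.}] There are real functions $\zeta_t=\zeta_t(\xi_t)$ and constants $\nu_t$ and
$R^t_s\ge0$ such that
\[
a_t=\nu_t+\sum_{s=(t-q)^++1}^tR^t_s\zeta_s,
\]
and $b_t$ is a nonincreasing function of $\zeta_t$ alone.
\end{enumerate}
In the notation of \cite{GJN}, this covers independent inflows with any $G_t\in[0,1]$, and
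moving average inflows with nonnegative coefficients when $G_t=1$.

For $s\le N-q+1$, let $A_s=\zeta_s\sum_{t=s}^{s+q-1}R_s^t$ be the total inflow caused by
$\xi_s$. Choose $\omega$ and $\sigma$ with $\max A_s-\min A_s\le\omega$ and
$\Var A_s\ge\sigma^2$ for all such $s$, and put
\begin{equation}\label{rho}
\rho=\max_s\Big|\bE\exp\Big(\frac{\mathrm{i}\pi A_s}{C+2\omega}\Big)\Big|
\le\exp\Big(-\frac{4\sigma^2}{(C+2\omega)^2}\Big).
\end{equation}
To see the inequality, write the squared modulus as $\bE\cos\big(\pi(A_s-A_s')/(C+2\omega)\big)$
with an independent copy $A_s'$, and use $\cos x\le1-4x^2/\pi^2$ for $|x|\le\pi/2$.

\subsection{Processing the problem}
We show that $q$ steps of undiscounted Dynamic Programming reduce the $L_2$ distance between two
marginal values of water by the factor $\rho$. For $f:[0,C]\to\bR$, let
\begin{equation}\label{norm}
\|f\|^2=\sup_{0\le x_0<\dots<x_n\le C}\ \sum_{k=1}^n\frac{(f(x_k)-f(x_{k-1}))^2}{x_k-x_{k-1}}.
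\end{equation}
By a theorem of F.~Riesz, this is finite exactly when $f$ is absolutely continuous with
$f'\in L_2$, and it then equals $\int_0^C(f')^2$. These functions, modulo constants, form a
Hilbert space $H$. Three facts are immediate from (\ref{norm}):
\begin{itemize}
\item $\max f-\min f\le\sqrt C\,\|f\|$;
\item $\|\cdot\|$ is lower semicontinuous under pointwise convergence;
\item $\|f\circ T\|\le\|f\|$ if $T:[0,C]\to[0,C]$ is nondecreasing and $1$-Lipschitz.
\end{itemize}
We also use the Haagerup--de la Harpe inequality \cite{HH}: {\sl if an operator $M$ on a Hilbert
space has norm at most $1$ and $M^n=0$, then
$|\langle Mf,f\rangle|\le\cos\big(\frac{\pi}{n+1}\big)\|f\|^2$ for all $f$.}

\begin{proposition}\label{p:avg}
Let $\alpha$ be a random variable with finitely many values, and let $A(\alpha)$ be real with
$\max A-\min A\le\omega$. Let the maps $T_\alpha:[0,C]\to[0,C]$ satisfy
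\begin{equation}\label{order}
T_\alpha(v)\le T_{\alpha'}(v')+(v-v'-\Delta)^+\qquad\forall v,v'\in[0,C]
\end{equation}
whenever $\Delta:=A(\alpha')-A(\alpha)\ge0$. Then, for all $f\in H$,
\[
\|\bE\,f\circ T_\alpha\|\le\big|\bE\exp\big(\mathrm{i}\pi A(\alpha)/(C+2\omega)\big)\big|\,\|f\|.
\]
\end{proposition}
{\bf Proof.} Taking $\alpha'=\alpha$ in (\ref{order}) shows that $T_\alpha$ is nondecreasing and
$1$-Lipschitz. So $K_\alpha f=f\circ T_\alpha$ defines an operator of norm at most $1$ on $H$.
Let $H_x$ be the subspace of functions constant on $[0,x]$, with $H_x=\{0\}$ for $x\ge C$. For
$x\le C$, its orthogonal complement consists of the functions constant on $[x,C]$.

Suppose $\Delta=A(\alpha')-A(\alpha)>0$. Let $x\in[0,C]$ and $\bar x=T_{\alpha'}(x)$. By
monotonicity, $K_{\alpha'}$ maps $H_{\bar x}^\perp$ into $H_x^\perp$. Hence its adjoint
$K_{\alpha'}^*$ maps $H_x$ into $H_{\bar x}$. By (\ref{order}), $T_\alpha(v)\le\bar x$ for
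$v\le x+\Delta$, so $K_\alpha$ maps $H_{\bar x}$ into $H_{x+\Delta}$. Thus
$M=K_\alpha K_{\alpha'}^*$ maps $H_x$ into $H_{x+\Delta}$. As $H_0=H$, we get $M^n=0$ for
$n=\lceil C/\Delta\rceil$. Since $n+1\le(C+2\omega)/\Delta$, it follows that
\[
\langle K_\alpha^*f,K_{\alpha'}^*f\rangle=\langle f,Mf\rangle
\le\cos\Big(\frac{\pi(A(\alpha')-A(\alpha))}{C+2\omega}\Big)\|f\|^2 .
\]
This bound holds for $\Delta<0$ by symmetry, and for $\Delta=0$ by the Cauchy--Schwarz
inequality. Averaging it over independent $\alpha$ and $\alpha'$ gives
\[
\|\bE K_\alpha^*f\|^2\le\big|\bE\exp\big(\mathrm{i}\pi A(\alpha)/(C+2\omega)\big)\big|^2\|f\|^2.
\]
It remains to note that $\bE K_\alpha$ has the same norm as its adjoint. \qed

Next we show that optimal control over $q$ stages produces maps which satisfy (\ref{order}).
Fix a block of stages $s,\dots,\bar s$ with $\bar s=s+q-1\le N$, and a history $\xi^{s-1}$. Write
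$\alpha=\xi_s$ and $\eta=\xi_{s+1:\bar s}$. Let $W(\cdot\,;\eta)$ be a continuous convex terminal
cost on $[0,C]$ which does not depend on $\alpha$. Given $\alpha$ and $v\in[0,C]$, consider
\begin{equation}\label{block}
\min_y\ \bE_\eta\Big[\sum_{t=s}^{\bar s}F_t(y_{t-1}+a_t-y_t)+W(y_{\bar s};\eta)\Big],
\qquad y_{s-1}=v,\quad y_t=y_t(\xi_{s+1:t})\in[0,C_t].
\end{equation}
Its optimal set is nonempty and compact. Select an optimal solution with the least sum of
entries, and denote its final level $y_{\bar s}$ by $T_\alpha(v;\eta)$.

\begin{proposition}\label{p:order}
Under {\bf A.1--3} and {\bf B.1}, for every $\eta$ the maps $T_\alpha(\cdot\,;\eta)$ satisfy
(\ref{order}) with $A=A_s$, provided $A_s$ is not constant.
\end{proposition}
{\bf Proof.} Let $\Delta=A_s(\alpha')-A_s(\alpha)\ge0$. As $A_s$ is not constant, it is a positive
multiple of $\zeta_s$, so $\zeta_s(\alpha')\ge\zeta_s(\alpha)$. Let $y$ and $y'$ be the selected
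solutions for $(\alpha,v)$ and $(\alpha',v')$. Primes will mark the data and the releases of the
second problem. By {\bf B.1}, the differences $a_t'-a_t$, $s\le t\le\bar s$, are nonnegative, do
not depend on $\eta$, and sum to $\Delta$. Put
\[
\varepsilon=(v-v'-\Delta)^+,\qquad S_t=\varepsilon+\sum_{k=t+1}^{\bar s}(a_k'-a_k),\qquad
u=y\wedge(y'+S),\qquad u'=(y-S)\vee y'.
\]
Since $v\le v'+S_{s-1}$, the sequence $u$ starts at $v$ and $u'$ starts at $v'$. Since $S\ge0$,
both respect the level bounds. We compare the total cost of $(u,u')$ with that of $(y,y')$, term
by term.

{\sl Stages $t>s$.} The function $F_t$ is the same in both problems. Also
$S_{t-1}-S_t=a'_t-a_t$. So the releases of $y'$ and $u'$ under the inflow $a_t'$ equal the
releases of $y'+S$ and $u'+S=y\vee(y'+S)$ under the inflow $a_t$. By (\ref{exch}), the total cost
does not increase.

{\sl Stage $s$.} Let $\kappa=(y_s-y_s'-S_s)^+$. The new releases are $z_s+\kappa$ and
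$z'_s-\kappa$. If $\kappa=0$, nothing changes. Otherwise
$z_s'-z_s=(v'+S_{s-1}-v)+\kappa\ge\kappa$. By convexity, and by (\ref{saving}) with
$b_s'\le b_s$,
\[
F_s(z_s)-F_s(z_s+\kappa)\ge F_s(z_s'-\kappa)-F_s(z_s')\ge F'_s(z_s'-\kappa)-F'_s(z_s').
\]
Again the total cost does not increase.

{\sl Terminal cost.} Here $S_{\bar s}=\varepsilon$. The levels $u_{\bar s}$, $u'_{\bar s}$ lie
between $y_{\bar s}$ and $y'_{\bar s}$ and have the same sum. By convexity of $W$, the total cost
does not increase.

Hence $u$ and $u'$ are both optimal. Since $u\le y$, the selection rule forces $u=y$. In
particular $y_{\bar s}\le y'_{\bar s}+\varepsilon$, which is (\ref{order}). \qed

\begin{proposition}\label{p:rate}
Under {\bf A.1--3} and {\bf B.1}, with $\rho$ given by (\ref{rho}),
\begin{equation}\label{rate}
0\le\frac{\Opt_\mu-\Opt}{N}\le p\,C\,\rho^{\lfloor\mu/q\rfloor-1}.
\end{equation}
For independent inflows, the loss per stage is thus at most $pC\rho^{\mu-1}$.
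\end{proposition}
{\bf Proof.} Since $\Opt_\mu$ is nonincreasing in $\mu$, we may assume that $\mu=(k+1)q$ for an
integer $k\ge0$. Then $m=\mu-q+1=kq+1$.

{\bf 1.} By Proposition~\ref{p:upper},
\begin{equation}\label{terms}
\Opt_\mu-\Opt\le\sum_{j=m+1}^N\Big\{\big[V(j-m,j)-V(j-m,j-1)\big]-\big[V(0,j)-V(0,j-1)\big]\Big\}.
\end{equation}
Fix $j$ and let $i=j-m$. For $t\le j-1$ and $v\in[0,C]$, let $W^1_t(v)$ be the optimal expected
cost of stages $t+1,\dots,j$, given $\xi^t$ and the level $v$ at time $t$. Let $W_t^0(v)$ be the
same quantity for stages $t+1,\dots,j-1$. These are finite optimal values of linear programs, so
they are convex and piecewise linear in $v$. They depend on $\xi^t$ only through
$\xi_{t-q+2:t}$. Put
\[
\Gamma_t=W_t^1-W_t^0,\qquad\gamma_t=\max_{\xi^t}\|\Gamma_t\|.
\]
The first bracket in (\ref{terms}) equals $\bE\Gamma_i(0)$. Let $y$ be an optimal plan on
$(0,j]$. Following $y$ up to time $i$ is also allowed in the problem on $(0,j-1]$, so the second
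bracket is at least $\bE\Gamma_i(y_i)$. The $j$-th term of (\ref{terms}) is therefore at most
$\sqrt C\,\gamma_i$.

Now $\Gamma_{j-1}(v)=\bE[F_j(v+a_j)\mid\xi^{j-1}]$ is $p$-Lipschitz, so
$\gamma_{j-1}\le p\sqrt C$. Since $i=j-1-kq$, it suffices to prove that
\begin{equation}\label{contr}
\gamma_{s-1}\le\rho\,\gamma_{\bar s}\qquad\mbox{whenever }\bar s=s+q-1\le j-1.
\end{equation}

{\bf 2.} Fix $\xi^{s-1}$. The functions $W^0_{\bar s}$ and $W^1_{\bar s}$ depend on the
disturbances only through $\eta=\xi_{s+1:\bar s}$. For $\theta\in[0,1]$, consider (\ref{block})
with the convex terminal cost $(1-\theta)W^0_{\bar s}+\theta W^1_{\bar s}$. Let $T^\theta_\alpha$
be the resulting maps, and let $\Phi(v,\theta)$ be the optimal value averaged over $\alpha$. By
Dynamic Programming, $\Gamma_{s-1}(v)=\Phi(v,1)-\Phi(v,0)$.

As a minimum of affine functions of $\theta$, $\Phi(v,\cdot)$ is concave, with the bounded
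supergradient
\[
\Psi^\theta(v)=\bE_\eta\bE_\alpha\,\Gamma_{\bar s}\big(T_\alpha^\theta(v;\eta);\eta\big).
\]
Hence $\Phi(v,\frac ln)-\Phi(v,\frac{l-1}n)$ lies between $\frac1n\Psi^{l/n}(v)$ and
$\frac1n\Psi^{(l-1)/n}(v)$. Summing over $l$, we see that $\Gamma_{s-1}$ is the pointwise limit
of $\frac1n\sum_{l=1}^n\Psi^{l/n}$.

{\bf 3.} If $A_s$ is not constant, Propositions~\ref{p:order} and~\ref{p:avg}, applied for each
fixed $\eta$, give $\|\Psi^\theta\|\le\rho\gamma_{\bar s}$. If $A_s$ is constant, then $\rho=1$.
The same bound then holds because each $T^\theta_\alpha$ is nondecreasing and $1$-Lipschitz, by
the proof of Proposition~\ref{p:order} with $\alpha'=\alpha$. Convexity and lower semicontinuity
of $\|\cdot\|$ now yield (\ref{contr}). \qed

For $\sigma>0$, a loss of at most $\varepsilon<pC$ per stage is thus guaranteed at depth
\[
\mu=q\Big(1+\Big\lceil\frac{(C+2\omega)^2}{4\sigma^2}\ln\frac{pC}\varepsilon\Big\rceil\Big),
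\]
whatever the horizon. With $d,q,p,C,\omega,\sigma$ fixed, the linear program of \cite{GJN} then
has size polynomial in $N$ and $1/\varepsilon$.

\subsection{Modifications}
Autoregressive inflows depend on the whole past, so {\bf A.2} fails for small $q$. They can be
handled by truncation.

\begin{proposition}\label{p:ar}
Assume {\bf A.1} and {\bf A.3}. Let $a_t=\nu_t+\sum_{s=1}^tR_s^t\zeta_s(\xi_s)$, where
\[
\nu_t\ge0,\qquad 0\le\zeta_s\le1,\qquad 0\le R_s^t\le R\beta^{t-s},\qquad
\Var(R_s^s\zeta_s)\ge\sigma^2,
\]
and $0<\beta<1$. Let $b_t$ be a nonincreasing function of $\zeta_t$. Then, with
$\omega=R/(1-\beta)$ and $q=\lfloor\sqrt\mu\rfloor$,
\[
\frac{\Opt_\mu-\Opt}N\le p\,\omega\beta^q
+p\,C\exp\Big(-\frac{4\sigma^2(q-1)}{(C+2\omega)^2}\Big).
\]
\end{proposition}
{\bf Proof.} Delete from $a_t$ the terms with $s\le t-q$, and call the result $\tilde a_t$. Then
$\tilde a_t\ge0$ and $0\le a_t-\tilde a_t\le\omega\beta^q$. The truncated problem satisfies
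{\bf A.1--3} and {\bf B.1} with the given $\omega$ and $\sigma$, and $\lfloor\mu/q\rfloor\ge q$.
A CDDR feasible for it is feasible for the original problem, at the same cost. By
Proposition~\ref{p:rate}, it remains to show that truncation raises $\Opt$ by at most
$Np\omega\beta^q$.

Let $y$ be an optimal plan for the original problem. Put $\tilde y_0=0$ and
$\tilde y_t=y_t\wedge(\tilde y_{t-1}+\tilde a_t)$. The releases
$\tilde z_t=(\tilde y_{t-1}+\tilde a_t-y_t)^+$ lie in $[0,z_t]$. Both plans start and end at $0$,
so $\sum_t(z_t-\tilde z_t)=\sum_t(a_t-\tilde a_t)\le N\omega\beta^q$. The claim follows because
each $F_t$ is $p$-Lipschitz. \qed

\section{An application to a stationary reservoir}\label{s:appl}
\subsection{Problem description}
Let the $a_t\ge0$ be independent and identically distributed, with finitely many values, variance
$\sigma^2>0$ and range $\omega$. Let $C_t=C$, $c_t=p_t=1$ and $b_t=\bE a_t\le\bar h$, so that the
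surplus $e_t=a_t-b_t$ has mean zero. Let $\ell_n=\bE(g^0_{n-1}+e_n)^-$ be the expected shortage
of the greedy plan at stage $n$. By Proposition~\ref{p:exact},
\[
\Opt=\sum_{n=1}^N\ell_n,\qquad\Opt_\mu=\sum_{n=1}^N\ell_{n\wedge\mu}.
\]
Since $g^0_n\ge g^1_n$, the sequence $\ell_n$ is nonincreasing. Let $\ell_\infty$ be its limit.
As $N\to\infty$, the loss per stage tends to $\ell_\mu-\ell_\infty$.

\begin{example}\rm
Let $a_t$ equal $0$ or $2$ with equal probabilities, and let $C$ be an integer. The greedy level
is the symmetric walk on $\{0,\dots,C\}$ which stays put when it would leave this set. Its
eigenvalues are $\lambda_k=\cos\frac{\pi k}{C+1}$, $0\le k\le C$, with eigenvectors
$v\mapsto\cos\frac{\pi k(v+1/2)}{C+1}$. Therefore
\[
\ell_n=\tfrac12\Prob(g^0_{n-1}=0)
=\frac1{2(C+1)}\Big[1+\sum_{k=1}^C(1+\lambda_k)\lambda_k^{n-1}\Big].
\]
The odd powers cancel because $\lambda_{C+1-k}=-\lambda_k$. With the convention $0^0=1$, we
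obtain
\[
\lim_{N\to\infty}\frac{\Opt_\mu}{\Opt}
=\sum_{k=0}^C\Big(\cos\frac{\pi k}{C+1}\Big)^{2\lfloor\mu/2\rfloor}.
\]
Depth $1$, which here means affine rules, loses the factor $C+1$. Depth $2n+1$ is no better than
depth $2n$. For $C=10$, the ratio is $11$, $5.5$ and $4.125$ at depths $1$, $2$ and $4$, and it
falls below $1.01$ at depth $130$. For $C\ge2$ the true convergence ratio is
$\cos\frac\pi{C+1}$, while Proposition~\ref{p:rate} guarantees $\rho=\cos\frac\pi{C+4}$ for all
prices and demands.
\end{example}

\subsection{Sharpness of the rate}
The agreement seen in the example holds for every inflow law.

\begin{proposition}\label{p:sharp}
Fix the law of $a_t$. As $C\to\infty$, both the lower and the upper limit of
$-\mu^{-1}\ln(\ell_\mu-\ell_\infty)$ for $\mu\to\infty$ equal $(1+o(1))\,\pi^2\sigma^2/(2C^2)$.
\end{proposition}
{\bf Proof.} By Proposition~\ref{p:rate}, the lower limit is at least $-\ln\rho$. Taylor's
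formula shows that $-\ln\rho$ has the stated form. We need a matching lower bound on
$\ell_n-\ell_\infty$. Below, $\epsilon_1,\epsilon_2,\epsilon_3$ are positive and do not depend
on $n$.

Let $f_n(v)$ be the expected greedy shortage at stage $n$ when the initial level is $v$, and put
$\psi_n=-f_n'$. Define the positive operator
$(L\psi)(v)=\bE[\psi(v+e_1){\bf1}\{0<v+e_1<C\}]$ on functions on $(0,C)$. By (\ref{greedy}),
almost everywhere, $\psi_1(v)=\Prob(e_1<-v)$ and $\psi_n=L^{n-1}\psi_1$.

Choose $k$ with $k\max e_1>C$ and $k\min e_1<-C$. Then $\Prob(g^0_k=C)>0$, so
\[
\ell_n-\ell_\infty\ge\ell_n-\ell_{n+k}=\bE\big[f_n(0)-f_n(g_k^0)\big]\ge\epsilon_1\int_0^C\psi_n .
\]
For almost every $v$, the sum $\psi_1(v)+\dots+\psi_k(v)$ is the probability that the random walk
with increments $e_t$, started at $v$, first leaves $(0,C)$ downwards and does so within $k$
steps. This probability is bounded away from zero. Since $\ell_n$ is nonincreasing,
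\begin{equation}\label{survive}
k(\ell_n-\ell_\infty)\ge\epsilon_1\int_0^CL^{n-1}(\psi_1+\dots+\psi_k)
\ge\epsilon_2\int_0^CL^{n-1}{\bf1}.
\end{equation}

We bound the right-hand side with the usual test function. Let $\theta=\pi/C$ and
$\Lambda(z)=\bE\exp(ze_1)$. For small real $\kappa$ we have
$\mathrm{Im}\,\Lambda(\kappa+\mathrm{i}\theta)=\theta\big(\sigma^2\kappa+O(\kappa^2+\theta^2)\big)$.
For large $C$ this vanishes at some $\kappa=O(\theta^2)$, and then
$\lambda:=\Lambda(\kappa+\mathrm{i}\theta)=1-\sigma^2\theta^2/2+O(\theta^3)$ is real. The function
$\chi(v)=\exp(\kappa v)\sin(\theta v)$ satisfies $\bE\chi(v+e_1)=\lambda\chi(v)$. It is positive
on $(0,C)$ and nonpositive on $[-C,0]\cup[C,2C]$. So for $C\ge\omega$ we have
$L\chi\ge\lambda\chi$ on $(0,C)$. As $\chi$ is bounded there, (\ref{survive}) gives
$\ell_n-\ell_\infty\ge\epsilon_3\lambda^{n}$. Finally, $-\ln\lambda$ has the stated form. \qed

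\subsection{Large reservoirs}
When the reservoir is large compared with the depth, the long-run cost can be found without the
single price assumption.

\begin{proposition}\label{p:large}
Let the $a_t$ be as above. Let all other data be deterministic and constant in time, with any
$0\le c\le p$, and write $F=F_t$. If $C\ge(\mu-1)\omega/2$, then
\[
\lim_{N\to\infty}\frac{\Opt_\mu}N=\bE F\Big(\frac{a_1+\dots+a_\mu}\mu\Big).
\]
\end{proposition}
{\bf Proof.} The releases of a plan sum to $\sum_ta_t$. By Jensen's inequality,
$\widehat V(0,N)\ge NF(\frac1N\sum_ta_t)$. On a $\mu$-periodic trajectory the argument of $F$
tends to $(a_1+\dots+a_\mu)/\mu$. So (\ref{blind}) with $Q=Q^\circ$ gives the lower bound.

For the upper bound, let $\underline a=\min a_1$, put $a_s=\underline a$ for $s\le0$, and release
$z_t=(a_{t-\mu+1}+\dots+a_t)/\mu$. The levels are
$v_t=\sum_{k=1}^{\mu-1}(1-k/\mu)(a_{t-k+1}-\underline a)$, which lie in $[0,(\mu-1)\omega/2]$.
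This is a feasible CDDR of depth $\mu$ with the stated expected cost at every stage $t\ge\mu$.
\qed

In this setting, capacity beyond $(\mu-1)\omega/2$ has no long-run value for a rule of depth
$\mu$. For a single price, comparing Propositions~\ref{p:exact} and~\ref{p:large} gives
$\ell_\mu=\bE(e_1+\dots+e_\mu)^-/\mu$, which is the Kac--Spitzer identity \cite{Kac,Spi}.

For independent inflows, these results identify $C^2/\sigma^2$ as the depth scale which governs
CDDRs. The error decays geometrically on this scale for all prices and demands, and no faster
when demand balances the mean inflow. Small depths therefore come with a strong guarantee when
storage is comparable to the fluctuation of one stage, and can be very costly for large
reservoirs.

Several cases are left open. For general costs and moderate capacity we have bounds on $\Opt_\mu$
but no formula. Section~\ref{s:gap} does not cover negative coefficients $R^t_s$, lagged
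dependence between regions, or run-of-river generation combined with serially dependent inflows.
We do not know whether the exponent $\sqrt\mu$ in Proposition~\ref{p:ar} can be replaced by
$\mu$. Problems without relatively complete recourse, and connected reservoirs, are natural
subjects for further work.

\end{document}
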